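\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Ber}{\operatorname{Ber}}
\newcommand{\Rup}{R_{\mathrm{up}}}
\newcommand{\half}{\tfrac12}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cA}{\mathcal{A}}

\begin{document}

\title{A short coupling proof of the Martinian--Wainwright bound for
lossy compression with LDGM codes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Martinian and Wainwright bounded the rate that random check-regular
low-density generator matrix (LDGM) codes need, under optimal encoding,
to compress a binary symmetric source to a given expected Hamming
distortion. Their proof combines the second moment method, a
saddle-point analysis of a Chernoff bound, and martingale concentration.
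We obtain the same bound by flipping a fixed number of bits of a random
codeword and coupling the result with the source, one bit at a time. The
proof takes less than a page, and assumes only Jensen's inequality, the
chain rule for entropy, and the entropy bounds on binomial coefficients.
It also gives the corresponding bound for LDGM codes with a linear
precode, in terms of the weight enumerator of the precode.
\end{abstract}

\section{Introduction}

Sparse graphical codes can serve as quantizers as well as channel codes,
and for quantization the natural family is that of low-density generator
matrix (LDGM) codes. The classical random coding argument does not apply
to them. Two information sequences that differ in a few places produce
codewords that differ in a few places, so the codewords are far from
pairwise independent. The basic question is how much rate this
dependence costs.

Martinian and Yedidia~\cite{MY03} showed that LDGM codes can be optimal
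for erasure quantization. For the binary symmetric source, calculations
from statistical physics~\cite{Mur04,CM05} predicted performance close
to the Shannon limit. Martinian and Wainwright~\cite{MW06} then proved
an upper bound on the rate needed by the check-regular ensemble, valid
at every distortion. Lower bounds, which show that bounded degrees do
force a gap to the Shannon limit, were given by Dimakis, Wainwright and
Ramchandran~\cite{DWR08} and by Kudekar and Urbanke~\cite{KU08}.

The proof in~\cite{MW06} has two stages. First, the second moment method
shows that the Hamming ball around the source contains a codeword with
at least inverse polynomial probability. The key estimate averages over
the random distance from the source to a codeword in the ball, and is
evaluated by Laplace's method and a minimax theorem. Second, a
martingale argument from~\cite{MW06dcc} turns this small probability
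into a bound on the expected distortion. The later
treatments~\cite{WM07,WMM10} keep this plan, and we know of no simpler
proof of the full bound. (The overlap estimate in~\cite{MW06dcc} is
shorter, but its exponent is weaker.)

Here we start from the code instead of the source. Take a random
codeword and flip exactly $\lfloor Dn\rfloor$ of its $n$ bits. The
resulting word is within distortion $D$ of the code by construction. One
computation shows that two such words coincide with probability
$O(n^2 2^{-n})$. This forces their successive bits to be almost unbiased
on average, so a few further flips turn such a word into an exactly
uniform one, which we take as the source.

The ingredients are known. The coupling is Marton's~\cite{Mar86}.
Bounding Shannon entropy through a collision probability is standard in
privacy amplification~\cite{BBCM95}. Source codes have often been
analyzed by comparing the source with a noisy codeword; see for
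instance~\cite{KoU10,SCP16}. For LDGM codes, Kudekar and
Urbanke~\cite{KU08} used noisy codewords to prove lower bounds, and
asked how their entropy is related to the distortion. Collision
probabilities under sphere and ball noise are studied in the work on
code smoothing~\cite{DDRT22,PB23}. Our contribution is to combine these
ideas into a short proof of the bound of~\cite{MW06}, with no loss in
the rate.

Section~\ref{SecLDGM} states and proves this bound.
Section~\ref{SecCompound} applies the same proof to compound codes, and
Section~\ref{SecDiscussion} compares it with the earlier argument.

\smallskip
\noindent\textbf{Notation:} Logarithms are to base two. We write
$H(\cdot)$ for entropy, $\Ber(t)$ for the Bernoulli law with mean $t$,
and $h(t)$ for the entropy of that law. Binary vectors are added modulo
two, and $|v|$ is the Hamming weight of $v$. We use the standard
bounds~\cite[Sec.~11.1]{CT06}
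\begin{equation}
\label{EqnBinom}
\frac{2^{n h(j/n)}}{n+1} \le \binom{n}{j} \le 2^{n h(j/n)},
\qquad 0\le j\le n.
\end{equation}

\section{The bound for standard LDGM codes}
\label{SecLDGM}

We first describe the ensemble, then state the bound and prove it.

\subsection{The ensemble and its distortion}

An LDGM code of rate $m/n$ maps an information sequence
$z\in\{0,1\}^m$ to the codeword $zG$, where $G\in\{0,1\}^{m\times n}$.
In the \emph{$\gamma$-regular ensemble}, each column of $G$ is the sum
of $\gamma$ unit vectors, all drawn independently and uniformly. If $z$
is fixed and has weight $wm$, then each bit of $zG$ is the parity of
$\gamma$ fresh $\Ber(w)$ bits. The bits of $zG$ are therefore i.i.d.\
$\Ber(\delta(w))$, where
\begin{equation*}
\delta(w) = \half\left[1-(1-2w)^\gamma\right].
\end{equation*}

Let the source $S$ be uniform on $\{0,1\}^n$. Under optimal encoding,
the code with matrix $G$ has distortion
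\begin{equation*}
\Delta(G) = \frac1n\,\E_S \min_{z} |S+zG|.
\end{equation*}
The rate-distortion function of the ensemble at $D$ is the infimum of
the rates for which $\limsup_{n\to\infty}\E\,\Delta(G)\le D$.

It makes no difference if each column is instead required to have
exactly $\gamma$ ones. To pass to that ensemble, redraw each column in
which a unit vector was repeated. A column is redrawn with probability
at most $\binom{\gamma}{2}/m$, and redrawing it changes $\Delta(G)$ by
at most $1/n$. At a fixed rate, $\E\,\Delta(G)$ thus changes by
$O(1/n)$.

\subsection{Statement of the bound}

For $D\in[0,\half]$ and $\delta\in[0,1]$, put
\begin{multline*}
g(u,x) = u\log\left[(1-\delta)x+\delta\right] \\
 + (1-u)\log\left[\delta x+1-\delta\right] - D\log x
\end{multline*}
and
\begin{equation}
\label{EqnF}
F[D;\delta] = \sup_{u\in[0,D]}
\Big\{h(u)-h(D)+\inf_{0<x\le1} g(u,x)\Big\}.
\end{equation}
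This is the function $F$ of~\cite{MW06}. There $x$ is written as
$e^\lambda$, and the minimizer is given explicitly through the root of a
quadratic; we will not need its value. Define
\begin{equation}
\label{EqnRup}
\Rup(D;\gamma) = \sup_{w\in[0,1],\; w\ne 1/2}
\frac{1-h(D)+F[D;\delta(w)]}{1-h(w)}.
\end{equation}
The point $w=\half$ is left out because the ratio there is $0/0$.
Indeed, for $\delta=\half$ we have
$g(u,x)=\log\frac{1+x}{2}-D\log x$, which approaches its infimum
$h(D)-1$ as $x\to D/(1-D)$, so that $F[D;\half]=h(D)-1$. Hence
$R\ge\Rup(D;\gamma)$ says exactly that, for all $w\in[0,1]$,
\begin{equation}
\label{EqnHyp}
1-h(D)+F[D;\delta(w)] \le R\,[1-h(w)].
\end{equation}

The following is the main theorem of~\cite{MW06}, with a rate of
convergence.

\begin{theorem}
\label{ThmMain}
Fix a degree $\gamma\ge1$, a distortion $D\in[0,\half]$, and a rate
$R\in(0,\infty)$ with $R\ge\Rup(D;\gamma)$. If $G$ is drawn from the
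$\gamma$-regular ensemble with $m=\lceil Rn\rceil$, then
\begin{equation*}
\E\,\Delta(G) \le D + O\big(\sqrt{(\log n)/n}\,\big).
\end{equation*}
In particular, the rate-distortion function of the ensemble is at most
$\Rup(D;\gamma)$.
\end{theorem}

\subsection{Proof of Theorem~\ref{ThmMain}}

The first lemma says that a random word with a small collision
probability is a few flips away from a uniform word. It is a consequence
of Marton's inequality~\cite{Mar86}, and we give the whole proof.

\begin{lemma}
\label{LemCouple}
Let $Y$ have law $P$ on $\{0,1\}^n$, and let
$K=2^n\sum_y P(y)^2$. Then $K\ge1$, and $Y$ can be coupled with a
uniform word $S$ so that
\begin{equation*}
\frac1n\,\E|S+Y| \le \sqrt{\frac{\log K}{2n}}.
\end{equation*}
\end{lemma}

\begin{proof}
Let $p_i=\Prob[Y_i=1\mid Y_1,\dots,Y_{i-1}]$. Generate both words from
independent uniform variables $U_1,\dots,U_n\in[0,1]$, by setting
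$Y_i=1$ exactly when $U_i\le p_i$, and $S_i=1$ exactly when
$U_i\le\half$. Then $Y$ has law $P$, the word $S$ is uniform, and
$\E|S+Y|=\sum_i\E|p_i-\half|$. Now
\begin{align*}
\log K &= \log\E\left[2^nP(Y)\right]
 \ge n-H(Y) = \sum_i \E\left[1-h(p_i)\right] \\
 &\ge 2\sum_i \E\left[(p_i-\half)^2\right]
 \ge \frac2n\big(\E|S+Y|\big)^2.
\end{align*}
The first and last inequalities are Jensen's, the second equality is the
chain rule, and $1-h(p)\ge2(p-\half)^2$ holds because $h''\le-4$.
\end{proof}

The second lemma bounds the chance that adding a codeword leaves the
weight of a vector unchanged.

\begin{lemma}
\label{LemWeight}
Fix $z\in\{0,1\}^m$ of weight $wm$ and $v\in\{0,1\}^n$ of weight
$k\le Dn$. Then
$\Prob\big[\,|v+zG|=k\,\big]\le 2^{nF[D;\delta(w)]}$.
\end{lemma}

\begin{proof}
Adding $zG$ flips the bits of $v$ independently, each with probability
$\delta=\delta(w)$. So for any $0<x\le1$, the probability in question is
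at most
\begin{equation*}
\E\,x^{|v+zG|-k} = (1-\delta+\delta/x)^{k}\,(1-\delta+\delta x)^{n-k}.
\end{equation*}
The first base is at least the second, so replacing $k$ by $Dn$ can only
increase the product. It then equals $2^{n g(D,x)}$. Finally,
$\inf_x g(D,x)$ is the term $u=D$ in~\eqref{EqnF}, and so is at most
$F[D;\delta]$.
\end{proof}

To prove the theorem, let $k=\lfloor Dn\rfloor$ and
\begin{equation*}
Y = ZG+V,
\end{equation*}
where $Z$ is uniform on $\{0,1\}^m$, the noise $V$ is uniform among the
words of weight $k$, and $G,Z,V$ are independent. For each fixed $G$,
apply Lemma~\ref{LemCouple} to the conditional law of $Y$, and call its
constant $K(G)$. Since $|S+ZG|\le k+|S+Y|$, we get
\begin{equation}
\label{EqnFixedCode}
\Delta(G) \le D+\sqrt{\frac{\log K(G)}{2n}}.
\end{equation}
The function $\sqrt{\log t}$ is concave for $t\ge1$, so it suffices to
show that $\E\,K(G)=O(n^2)$.

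Let $(Z',V')$ be an independent copy of $(Z,V)$. Then $2^{-n}\E\,K(G)$
is the probability that $ZG+V=Z'G+V'$, that is, that
$V'=V+(Z+Z')G$. The word $V'$ takes each value of weight $k$ with
probability $1/\binom nk$, and $Z+Z'$ is uniform. Therefore
\begin{equation}
\label{EqnCollision}
\E\,K(G) = \frac{2^{n-m}}{\binom nk}
\sum_{z\in\{0,1\}^m}\Prob\big[\,|V+zG|=k\,\big].
\end{equation}
By Lemma~\ref{LemWeight}, the hypothesis~\eqref{EqnHyp} and $Rn\le m$, a
term with $|z|=j$ is at most $2^{m-n+nh(D)-mh(j/m)}$. Hence
\begin{equation*}
\E\,K(G) \le \frac{2^{nh(D)}}{\binom nk}
\sum_{j=0}^m \binom mj 2^{-mh(j/m)}.
\end{equation*}
By~\eqref{EqnBinom}, each of the $m+1$ summands is at most one, and the
factor in front is at most $(n+1)2^{n[h(D)-h(k/n)]}=O(n)$. Thus
$\E\,K(G)=O(n^2)$, which proves the theorem. \hfill\qed

\section{Compound codes}
\label{SecCompound}

In the compound construction of~\cite{MW06dcc,MW06}, the information
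sequence must lie in a low-density parity check code
$\cC\subseteq\{0,1\}^m$, and the encoder minimizes over $z\in\cC$ only.
The proof above needs only the linearity, the size and the weight
enumerator of this precode.

\begin{theorem}
\label{ThmCompound}
Fix $\gamma\ge1$, $D\in[0,\half]$ and $R_G,R_H>0$, and draw $G$ from the
$\gamma$-regular ensemble with $m=\lceil R_Gn\rceil$. Let
$\cC\subseteq\{0,1\}^m$ be a linear code with at least $2^{mR_H}$ words,
possibly random but independent of $G$. Suppose that its expected number
of words of weight $j$ is at most $2^{m\cA(j/m)+o(m)}$, uniformly in
$j$, for some function $\cA\le1$. If the design rate $R=R_GR_H$
satisfies
\begin{equation}
\label{EqnHypCompound}
1-h(D)+F[D;\delta(w)] \le R\left[1-\cA(w)/R_H\right]
\end{equation}
for all $w\in[0,1]$, then the compound code has expected distortion at
most $D+o(1)$.
\end{theorem}

Condition~\eqref{EqnHypCompound} is the bound of~\cite[Thm.~2]{MW06}
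with its denominator cleared.

\begin{proof}
Given $\cC$, draw $Z$ and $Z'$ uniformly from $\cC$.
Inequality~\eqref{EqnFixedCode} holds for each pair $(G,\cC)$. By
linearity, $Z+Z'$ is uniform on $\cC$, so the average over $\{0,1\}^m$
in~\eqref{EqnCollision} becomes an average over $\cC$.
Lemma~\ref{LemWeight} then gives
\begin{equation*}
\E\,K \le \frac{2^{n(1-R)+o(n)}}{\binom nk}
\sum_{j=0}^m 2^{n\left(R_G\cA(j/m)+F[D;\delta(j/m)]\right)}.
\end{equation*}
By~\eqref{EqnHypCompound}, each summand is at most $2^{n(R-1+h(D))}$.
Hence $\E\,K\le2^{o(n)}$, and averaging~\eqref{EqnFixedCode} finishes
the proof.
\end{proof}

\section{Discussion}
\label{SecDiscussion}

Our proof and that of~\cite{MW06} both rest on a sum over pairs of
codewords. In fact $\E\,K(G)$ is the normalized second moment of the
number of $z$ with $|S+zG|=k$ for a source $S$ independent of $G$, which
explains why the same function $F$ appears. The savings come from two
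choices.

First, the noise has a fixed weight. The generating function in
Lemma~\ref{LemWeight} is then a single product instead of a mixture.
This removes Laplace's method, the convexity and concavity checks, the
minimax theorem and the calculation of the saddle point.

Second, the coupling converts the collision probability directly into
expected distortion. We never bound the probability that encoding
succeeds. The short Lemma~\ref{LemCouple} therefore replaces the second
moment inequality and the whole second stage of the earlier proof: the
Doob martingale, the Azuma--Hoeffding inequality, and the comparison of
an exponential tail with an inverse polynomial.

Inequality~\eqref{EqnFixedCode} holds for every individual code, and the
ensemble enters only through Lemma~\ref{LemWeight}. To treat another
ensemble, such as one with prescribed degrees at the information bits,
one needs only a substitute for that lemma.

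\end{document}
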